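\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}

\title{Sharp Thresholds for Signal Recovery\\ from Random Pooling Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the lower Lipschitz constants of Gaussian $\ell_1$ and $\ell_\infty$ pooling depend on the pool size $L$. With $K\sim\alpha N$ pools in $\R^N$ and any $\alpha>2$, the constant of max pooling has order $\sqrt K(\log L)^{-\alpha/(2\alpha-4)}$. The constant of $\ell_1$ pooling jumps at $\alpha=3$: it is $\sqrt K L^{-(3-\alpha)/(2\alpha-4)+o(1)}$ below this value and has order $\sqrt{KL}$ above it. For large pools the lower bounds persist after half-rectification. We also show that $2N$ is the exact number of pools needed for almost sure injectivity, and that $2N-1$ large pools fail with probability tending to one.
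\end{abstract}

\section{Introduction}

A pooling layer applies a linear map, splits the coefficients into groups, and keeps one number from each group. The information that survives is measured by the lower Lipschitz constant of the layer, which controls the error of reconstruction from noisy outputs. We study this constant for random weights, as a function of the number of pools and of their size.

\subsection{Invertibility of $\ell_p$ pooling}

Bruna, Szlam and LeCun \cite{BSL} gave lower Lipschitz bounds for $\ell_p$ pooling with $p=1,2,\infty$. For $p=1,\infty$ these are minima of frame bounds and principal angles over exponentially many configurations. They deduced that $K\ge4N$ Gaussian pools determine every $x\in\R^N$ up to sign, and that $2N+1$ pools suffice for maxout. They did not estimate the size of the constant for random frames, doubted that their max pooling bound was tight, and left random rectified pooling aside.

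Later work has concentrated on the rectifier without pooling. Its lower Lipschitz constant was studied by Puthawala et al.\ \cite{PKL} and determined up to a factor $2$ by Freeman and Haider \cite{FH}. Xie \cite{Xie} established its Gaussian injectivity threshold. For injectivity of more general maps, dimension counting shows that $2N+1$ generic members of a strongly separating semialgebraic family suffice \cite{DG}. For max filters, whose pools are orbits of a finite group, $2N$ suffice \cite{CIMP,MQ}.

\subsection{Phase retrieval}

Pools of size one give real phase retrieval. There $2N-1$ measurements are necessary and generically sufficient \cite{BCE}, and Gaussian frames have a lower Lipschitz constant of order $\sqrt K$ at any redundancy above $2$ \cite{BCMN}. At $K=2N-1$ the constant is exponentially small \cite{Sh}. In the complex case, Li \cite{Li} recently proved Vinzant's conjecture that $4N-5$ Gaussian measurements fail with probability tending to one. These results do not address the effect of the pool size.

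\subsection{Contributions of this work}

Our main results, Propositions \ref{max} and \ref{l1}, bound the lower Lipschitz constants of Gaussian $\ell_\infty$ and $\ell_1$ pooling from both sides, with matching exponents in $L$. They reach down to redundancy $2$, and they reveal a second threshold, at $K=3N$, for $\ell_1$ pooling. Proposition \ref{rect} extends the lower bounds to rectified pooling. Proposition \ref{inj} replaces $4N$ by $2N$ and shows that no pool can be spared. Its sufficiency part is a dimension count in the spirit of \cite{BCE,CIMP,DG}; the new content is the converse.

The upper bounds use the second moment method. Its outer scheme is that of Li \cite{Li}: plant an approximate collision, compare with a Gaussian law of the same covariance, and correct to an exact collision. What we add are the correlation estimates for pools, uniform in $L$, which produce the exponents. The lower bounds use small-ball estimates and chaining. For max pooling we average over random perturbations of the input, an idea taken from PAC-Bayesian proofs such as \cite{Ol}.

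\section{Injectivity and Lipschitz stability of Gaussian Pooling}
\label{sec2}

We begin with notation. Let $G_1,\dots,G_K$ be independent $L\times N$ matrices with independent standard Gaussian entries, where $L,N\ge2$. The pooling, rectified pooling and maxout operators are
\[
P_p(x)=(\|G_kx\|_p)_{k\le K},\qquad R_p(x)=(\|(G_kx)_+\|_p)_{k\le K},\qquad MO(x)=(\max_j(G_kx)_j)_{k\le K}.
\]
We write $|\cdot|$ for the Euclidean norm. Put $d(x,y)=\min(|x-y|,|x+y|)$ for $P_p$, and $d(x,y)=|x-y|$ for $R_p$ and $MO$. Injectivity of $P_p$ is always meant modulo $x\sim-x$. The lower Lipschitz constant of an operator $\Phi$ is
\[
A(\Phi)=\inf_{d(x,y)>0}\frac{|\Phi(x)-\Phi(y)|}{d(x,y)}.
\]
``With high probability'' means with probability tending to $1$ as $N\to\infty$, with $L$ and $\alpha$ fixed. The positive constants $c,C,L_0$ may depend on the parameters $\alpha$ and $\vartheta$ below. \emph{They never depend on $L$ or $N$}, unless a subscript says so.

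\subsection{The number of pools}

All results of this section are proved in Appendix \ref{proofs}.

\begin{proposition}\label{inj}
Let $\Phi$ be $P_1$, $P_\infty$ or $MO$.
\begin{enumerate}
\item[(i)] If $K\ge2N$, then $A(\Phi)>0$ almost surely.
\item[(ii)] If $K\le2N-1$, then with positive probability $\Phi$ is not injective.
\item[(iii)] There is an absolute constant $L_0$ such that, if $L\ge L_0$ and $K\le2N-1$, then with high probability neither $P_1$ nor $P_\infty$ is injective.
\end{enumerate}
\end{proposition}

Thus these operators need exactly one measurement more than real phase retrieval.

\subsection{$\ell_\infty$ Pooling}

\begin{proposition}\label{max}
Let $\alpha>2$, $K=\lfloor\alpha N\rfloor$ and $L\ge2$. With high probability,
\[
c\sqrt K\,(\log L)^{-\frac{\alpha}{2(\alpha-2)}}\le A(P_\infty)\le C\sqrt K\,(\log L)^{-\frac{\alpha}{2(\alpha-2)}}.
\]
\end{proposition}

The exponent has an informal explanation. A pool fluctuates on the scale $(\log L)^{-1/2}$, so two orthogonal signals have all outputs within $h$ of each other with probability about $(h\sqrt{\log L})^K$. There are about $h^{-2N}$ pairs at resolution $h$, and the proposition describes the value of $h$ at which the two factors balance.

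\subsection{$\ell_1$ Pooling}

\begin{proposition}\label{l1}
Let $K=\lfloor\alpha N\rfloor$ and $L\ge2$.
\begin{enumerate}
\item[(i)] If $\alpha>3$, then with high probability $c\sqrt{KL}\le A(P_1)\le C\sqrt{KL}$.
\item[(ii)] If $2<\alpha<3$, let $\beta=\frac{3-\alpha}{2(\alpha-2)}$. For every $\vartheta>0$, with high probability
\[
c\sqrt K\,L^{-\beta-\vartheta}\le A(P_1)\le C\sqrt K\,L^{-\beta}.
\]
\end{enumerate}
\end{proposition}

Enlarging the pools therefore increases the constant when $\alpha>3$ and decreases it when $\alpha<3$. At $\alpha=3$ the exponent of $L$ jumps from $0$ to $1/2$. Informally, the derivative of a large pool at $u$ in the direction $w$ is linear in $w$, but as rough as a Brownian motion in $u$. At resolution $h$ this gives $h^{-N}$ directions and $h^{-2N}$ base points, whence $3N$. The upper bound in (ii) comes from signals at distance of order $1/L$, whereas in Proposition \ref{max} it comes from orthogonal signals.

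\subsection{Rectified Pooling}

A rectified pool vanishes on a cone of signals, so the dimension count of Proposition \ref{inj} does not apply. The quantitative argument does.

\begin{proposition}\label{rect}
For $L\ge L_0$, the lower bounds of Propositions \ref{max} and \ref{l1} also hold for $A(R_\infty)$ and $A(R_1)$ respectively. In particular, for every $\alpha>2$, rectified max pooling and rectified average pooling with $\lfloor\alpha N\rfloor$ sufficiently large pools are injective with high probability.
\end{proposition}

\section{Conclusion}

Gaussian $\ell_1$ and $\ell_\infty$ pooling become invertible at the same number of pools, which agrees with the similar behaviour observed in \cite{BSL} for $L=2$. For large pools their stability is very different. Some cases remain open. We have not proved Proposition \ref{inj}(iii) for $2\le L<L_0$, determined $A(P_1)$ at $\alpha=3$, or removed the factor $L^{-\vartheta}$. For rectified pooling we have only lower bounds, and only without bias.

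\begin{thebibliography}{99}
\bibitem{BCE} R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem{BCMN} A. Bandeira, J. Cahill, D. Mixon, A. Nelson. Saving phase: injectivity and stability for phase retrieval. \emph{Appl. Comput. Harmon. Anal.} 37, 2014.
\bibitem{BG} S. Bobkov, F. G\"otze. Berry--Esseen bounds in local limit theorems. arXiv:2407.20744.
\bibitem{BSL} J. Bruna, A. Szlam, Y. LeCun. Signal recovery from pooling representations. ICML, 2014. arXiv:1311.4025.
\bibitem{CIMP} J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.
\bibitem{DG} N. Dym, S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{FH} D. Freeman, D. Haider. Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval. arXiv:2502.09898.
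\bibitem{Li} Z. Li. Resolution of Vinzant's conjecture on phase retrieval injectivity. arXiv:2606.17922.
\bibitem{MQ} D. Mixon, Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.
\bibitem{Ol} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{PKL} M. Puthawala, K. Kothari, M. Lassas, I. Dokmani\'c, M. de Hoop. Globally injective ReLU networks. arXiv:2006.08464.
\bibitem{Ro} B. A. Rogozin. On the increase of dispersion of sums of independent random variables. \emph{Theory Probab. Appl.} 6, 1961.
\bibitem{Sh} Y. Shmalo. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.
\bibitem{Xie} X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.
\end{thebibliography}

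\appendix
\section{Proofs of the results of Section \ref{sec2}}
\label{proofs}

Let $G$ be the $KL\times N$ matrix obtained by stacking the $G_k$, and let $\varphi$ be the standard normal density. Besides Gaussian concentration, we use three facts about sums of independent variables.
\begin{itemize}
\item[(T1)] If real summands have densities bounded by $M_j$, the density of their sum is bounded by $C(\sum M_j^{-2})^{-1/2}$ (Bobkov and Chistyakov; see \cite[Prop.~5.2]{BG}).
\item[(T2)] For $L$ i.i.d.\ centred vectors in $\R$ or $\R^2$ with identity covariance, density at most $M$ and third absolute moment at most $B$, the density of the normalized sum is uniformly within $CM^2B/\sqrt L$ of the standard normal density \cite[Thm.~1.1]{BG}.
\item[(T3)] If $S$ of the summands are at least $1$ with probability at least $c$, and at most $-1$ with probability at least $c$, then the sum lies in a given interval of length $4$ with probability at most $C(1+S)^{-1/2}$ (Kolmogorov--Rogozin \cite{Ro}).
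\end{itemize}

\subsection{Proof of Proposition \ref{inj}(i) and (ii)}

Each pool computes $\psi(a)=\max_{n\in\cS}\langle n,a\rangle$, where $\cS$ is $\{\pm1\}^L$, $\{\pm e_j\}$ or $\{e_j\}$. As in \cite{BSL}, we call a maximizer a \emph{switch}. If $n_k,n_k'$ are switches of $G_kx,G_ky$, then $\Phi(x)-\Phi(y)=J(x,y)$, where $J$ is the $K\times2N$ matrix with rows
\begin{equation}\label{J}
J_k=(G_k^Tn_k,\,-G_k^Tn_k').
\end{equation}

(i) Fix one of the finitely many sequences $(n_k,n_k')_k$. Two elements of $\cS$ are equal, opposite or linearly independent. Accordingly, $J_k$ is a nondegenerate Gaussian vector of $\{(v,-v)\}$, of $\{(v,v)\}$ or of $\R^{2N}$, and the rows are independent. If at least $N$ rows are of the first kind, then almost surely $|J(x,y)|\ge c_G|x-y|$ for all $x,y$, with $c_G>0$. If at least $N$ are of the second kind, the same holds with $|x+y|$. Otherwise the rows of these two kinds are almost surely linearly independent, and each further row raises the rank until it equals $2N$. In every case $|J(x,y)|\ge c_G\,d(x,y)$.

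(ii) We may take $K=2N-1$. Fix orthonormal $x,y$ and linearly independent $n,n'\in\cS$. Let $U$ be the open set of $L\times N$ matrices for which $n$ and $n'$ are the unique switches at $x$ and $y$. The linear map $G_k\mapsto J_k$ is onto $\R^{2N}$, so the image of $U$ is open. It meets the hyperplane $(x,y)^\perp$, as $G_k=nx^T+n'y^T$ shows. Hence it contains a basis of this hyperplane. For the corresponding pools $J$ has rank $2N-1$, and $(x,y)$ spans its kernel. After any small perturbation of $G$, the kernel contains a pair close to $(x,y)$ with the same switches. This pair is a collision. $\square$

\subsection{The lower bounds for $P_\infty$ and $R_\infty$}

After scaling, and after replacing $y$ by $-y$ if necessary in the case of $P_p$, any pair with $d(x,y)>0$ has the form
\begin{equation}\label{form}
x=\sigma u+\tau w,\quad y=\sigma u-\tau w,\quad |u|=|w|=1,\quad \sigma\ge0,\quad\tau>0,\quad\max(\sigma,\tau)=1,
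\end{equation}
with $d(x,y)=2\tau$. For $P_p$ we always have $\sigma=1$. We also note that with high probability
\begin{equation}\label{unif}
\sum_k\|G_kv\|_\infty\le CK\sqrt{\log L}\,|v|\qquad\text{for all }v\in\R^N.
\end{equation}
Indeed, the left side is the maximum of the inner products of $v$ with $(2L)^K$ vectors of law $\mathcal N(0,KI_N)$, whose norms are controlled by Gaussian concentration and a union bound.

For $a,b\in\R^L$ define
\begin{align*}
z_j&=|a_j|+\tau|b_j|,&\chi_j&=\min(|a_j|,|b_j|)&&\text{for }P_\infty,\\
z_j&=\sigma a_j+\tau|b_j|,&\chi_j&=\min((z_j)_+,|b_j|)&&\text{for }R_\infty.
\end{align*}
Let $z_{-j}=\max_{i\ne j}z_i$ and
\[
T(a,b)=\max_j\min\big((z_j-z_{-j})_+,\chi_j\big)=\min(\mathrm{gap},\chi_{j^*}),
\]
where $j^*$ maximizes $z_j$ and $\mathrm{gap}$ is the difference of the two largest $z_j$. The function $T$ is positively homogeneous and $C$-Lipschitz. We have
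\begin{equation}\label{Tlow}
|\Phi(x)_k-\Phi(y)_k|\ge\tau\,T(G_ku,G_kw).
\end{equation}
To see this, suppose $T>0$. The larger of the two outputs is $z_{j^*}$. For $P_\infty$ the smaller is at most $\max(z_{-j^*},z_{j^*}-2\min(|a_{j^*}|,\tau|b_{j^*}|))$. For $R_\infty$ it is at most $\max(0,z_{-j^*},z_{j^*}-2\tau|b_{j^*}|)$.

Here and in the next subsection, $\varepsilon_L=0$ without rectification and $\varepsilon_L=Ce^{-cL}$ with it.

\begin{lemma}\label{T}
(a) For all unit $u,w$ and $t>0$, $\PP(T(G_1u,G_1w)\le t)\le Ct\sqrt{\log L}+\varepsilon_L$.

(b) For all $a,b\in\R^L$, $\epsilon>0$ and independent standard Gaussian $\xi,\zeta\in\R^L$,
\[
\E\,T(a+\epsilon\xi,b+\epsilon\zeta)\le T(a,b)+C\epsilon.
\]
\end{lemma}

\noindent\emph{Proof.} (a) Let $a=G_1u$, $b=G_1w$, and assume $t\le1$. The $z_j$ are i.i.d., with distribution function $F$. Each is the maximum of at most four centred Gaussian variables, whose largest standard deviation is $\Lambda=\max(|x|,|y|)\in[1,2]$. For $r\ge2$ this gives $F'(r)\le C\varphi(r/\Lambda)$ and $1-F(r)\ge c\varphi(r/\Lambda)/r$. Thus $F'/(1-F)\le C(1+r)$ on $[2,\infty)$.

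For $P_\infty$ this bound also holds on $(0,2]$. Indeed $z_j$ is then a seminorm of a planar standard Gaussian vector, so $F(\lambda r)\le\lambda^2F(r)$ for $\lambda\ge1$. Hence $F'(r)\le2F(r)/r\le2$, because $z_j\ge|a_j|$.

Given that the second largest $z_j$ equals $r>0$, the largest has law $F$ conditioned on $(r,\infty)$. Since $\E\max_j|z_j|\le C\sqrt{\log L}$, we obtain $\PP(\mathrm{gap}\le2t)\le Ct\sqrt{\log L}$. For $R_\infty$ we first discard the event that the second largest value is at most $2$. It has probability at most $\varepsilon_L$, and outside it $z_{j^*}>t$.

Next write $a_1=\rho b_1+\sqrt{1-\rho^2}\,g$ with $g$ standard and independent of $b_1$. If $j^*=1$, $|b_1|\le t$ and $\mathrm{gap}>2t$, then $z_{-1}<z_1-2t\le\sigma|g|$. Since $z_j\ge\sigma a_j$, this forces $|g|>\max_{j\ge2}a_j$. The last event is independent of $b_1$ and has probability at most $2/L$. Summing over the value of $j^*$ gives $\PP(|b_{j^*}|\le t,\ \mathrm{gap}>2t)\le Ct$. For $P_\infty$, the event $|a_{j^*}|\le t$ is treated identically, writing $b_1=\rho a_1+\sqrt{1-\rho^2}\,g$.

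(b) Primes denote perturbed values. Let $i$ and $i_2$ index the two largest $z_j$. Then
\[
T'\le T+|z_i'-z_i|+|z_{i_2}'-z_{i_2}|+|\chi_i'-\chi_i|+\sum_{j\ne i}(z_j'-z_{-j}')_+.
\]
The three middle terms have expectation at most $C\epsilon$. A variable $\ell\sim\mathcal N(m,v^2)$ satisfies $\E(\ell-r)_+\le((m-r)_++v)\PP(\ell>r)$. Now $z_j'$ is the maximum of at most four such variables, with $m\le z_j\le z_i$ and $v\le2\epsilon$. Also $z_{-j}'\ge z_i'$ for $j\ne i$. Conditioning on the rows other than $j$ gives
\[
\E(z_j'-z_{-j}')_+\le4\,\E\big[(|z_i'-z_i|+2\epsilon)\one_{z_j'>z_{-j}'}\big].
\]
The events on the right are disjoint, so the sum over $j$ is at most $C\epsilon$. $\square$

\medskip
Let $\epsilon=c_0(\log L)^{-\alpha/(2\alpha-4)}$ with $c_0$ small. In the rectified case take $L$ so large that $\varepsilon_L\le\epsilon$. We work on the event that \eqref{unif} holds and $\max_k\|G_kG_k^T/N-I\|\le N^{-1/4}$, which has high probability.

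Suppose $A(\Phi)<\epsilon\sqrt K/2$. By \eqref{Tlow} and Cauchy--Schwarz, $\sum_kT(G_ku,G_kw)\le K\epsilon$ for some parameters \eqref{form}. By \eqref{unif} we can round $(\sigma,\tau)$ to a finite grid that does not depend on $N$, keeping the sum at most $2K\epsilon$.

Keep $G$ fixed and draw independent $\xi,\zeta\sim\mathcal N(0,I_N/N)$. Each of $G_k\xi$ and $G_k\zeta$ has covariance $I+o(1)$, uniformly in $k$. As $T$ is Lipschitz, Lemma \ref{T}(b) yields
\[
\E_{\xi,\zeta}\sum_kT\big(G_k(u+\epsilon\xi),G_k(w+\epsilon\zeta)\big)\le CK\epsilon.
\]
Both $|u+\epsilon\xi|$ and $|w+\epsilon\zeta|$ tend to $\sqrt{1+\epsilon^2}$ in probability. By Markov's inequality, homogeneity and \eqref{unif}, with probability at least $1/3$ these two vectors have norms at most $2$ and their directions lie in
\[
\mathcal B=\Big\{(u',w')\in(S^{N-1})^2:\ \sum_kT(G_ku',G_kw')\le C_1K\epsilon\Big\}.
\]
Their joint density is at most $(N/2\pi\epsilon^2)^N$, and the product of two balls of radius $2$ has volume at most $(C/N)^N$. So $\mathcal B$ has normalized measure at least $(c\epsilon)^{2N}$.

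On the other hand, Lemma \ref{T}(a) gives $\E e^{-T/\epsilon}\le C\epsilon\sqrt{\log L}$. For each grid point, the expectation over $G$ of the measure of $\mathcal B$ is therefore at most $(C\epsilon\sqrt{\log L})^K$. By Markov's inequality our supposition has probability at most
\[
o(1)+C_L\big(C\epsilon^{\alpha-2}(\log L)^{\alpha/2}\big)^N=o(1)+C_L(Cc_0^{\alpha-2})^N,
\]
which tends to $0$ for small $c_0$. $\square$

\subsection{The lower bounds for $P_1$ and $R_1$}

Let $\Theta$ be the set of parameters $\theta=(u,\sigma,\tau)$ in \eqref{form}. For a row $g$ of $G$ write $a=\sigma\langle g,u\rangle$ and $b=\langle g,w\rangle$. For real $s$ put
\[
q(\theta,w,s)=\med\Big(-|b|,\ \frac{a\sgn b+s}{\tau},\ |b|\Big),
\]
where $\med$ is the median. In the rectified case add $b$ to this expression. Let $D_k(\theta,w,s)$ be the sum of $q$ over the rows of $G_k$. Then $D_k(\theta,w,0)$ equals $(P_1(x)-P_1(y))_k/2\tau$, or $(R_1(x)-R_1(y))_k/\tau$ in the rectified case. So a uniform bound $\sum_k|D_k(\theta,w,0)|>Kh$ implies $A(\Phi)\ge h\sqrt K/2$.

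\paragraph{One row.} The quantity $q$ is nondecreasing in $s$ and $2$-Lipschitz in $b$. If $a'$ and $\tau'$ correspond to $\theta'$, the definition gives
\begin{equation}\label{sand}
q(\theta',w,s-r)\le q(\theta,w,s)\le q(\theta',w,s+r)\quad\text{when }|a-a'|+|\tau-\tau'||b|\le r.
\end{equation}
Moreover,
\begin{equation}\label{slip}
\E|q(\theta,w,s)-q(\theta,w,s')|\le C|s-s'|\qquad(|s|,|s'|\le2).
\end{equation}
Indeed $\partial_sq=\tau^{-1}\one\{|a\sgn b+s|<\tau|b|\}$, which settles the case $\tau\ge1/2$. If $\tau<1/2$, then $a$ is standard and $|b|\le|a|+|\zeta|$ with $\zeta$ standard and independent of $a$. The event then implies $|\pm a+s|\le2\tau(2+|\zeta|)$ for one of the signs, and has probability at most $C\tau$.

Fix $\nu>2$. Let $|s|\le1$, $|\theta-\theta'|\le\delta\le1$ and $Y=q(\theta,w,s)-q(\theta',w,s)$, so that $|Y|\le2|b|$. The condition in \eqref{sand} holds with $r=C\delta\log(2/\delta)$ outside an event of probability $\delta^2$. Hence $\E|Y|\le C\delta\log(2/\delta)$, and H\"older's inequality gives $\E Y^2e^{|Y|}\le C\delta^{2/\nu}$. Writing $\bar D_k=D_k-\E D_k$, we get
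\begin{align}
\E e^{\lambda(\bar D_k(\theta,w,s)-\bar D_k(\theta',w,s))}&\le e^{CL\lambda^2\delta^{2/\nu}}&&(|\lambda|\le1),\label{inc1}\\
\E e^{\lambda(\bar D_k(\theta,w,s)-\bar D_k(\theta,w',s))}&\le e^{CL\lambda^2|w-w'|^2}&&(\lambda\in\R),\label{inc2}
\end{align}
where \eqref{inc2} follows from the Lipschitz property in $b$.

\paragraph{One pool.} For $|s|\le1$, consider a sum of $L$ or $L-1$ independent terms, each distributed as $q(\theta,w,s)$ or $q(\theta,w,-s)$. It lies in a given interval $I$ with probability at most $C|I|/\sqrt L+\varepsilon_L$. Without rectification this follows from (T1), because $q$ is one of $\pm b$, $(\pm a+s)/\tau$ and so has bounded density.

With rectification, one of $a\pm\tau b$ has variance at least $1$, and exceeds $1$ with probability at least $c$. On that event $q$ equals $2b$ or $(s\pm(a\pm\tau b))/\tau$, with the same choice of sign, so its conditional density is bounded. The event occurs in at least $cL$ rows except with probability $\varepsilon_L$. We condition on the set of these rows and apply (T1).

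It follows that for $\mu\in\R$, $H>0$ and $0\le s\le1$,
\begin{equation}\label{sb}
\PP\big(D_k(\theta,w,-s)\le\mu+H,\ D_k(\theta,w,s)\ge\mu-H\big)\le\frac{C(H+Ls)}{\sqrt L}+(L+1)\varepsilon_L.
\end{equation}
Indeed, change $-s$ to $s$ one row at a time. Either the initial sum is within $H$ of $\mu$, or the sum crosses $\mu-H$ at some row. In the second case the sum of the other $L-1$ terms lies in an interval determined by that row, of expected length at most $Cs$ by \eqref{slip}.

\paragraph{Chaining.} Fix a small $\eta>0$; constants may now depend on $\eta$ and $\nu$. Take $0<\delta\le\delta_0\le\epsilon\le1/2$ with either $\delta_0=\delta$ or $\delta_0=\epsilon^\nu$. Set $s=C\delta\sqrt{\log L}$, which will be at most $1$. Put $\epsilon_i=2^{-i}\epsilon$ and $\delta_i=\max(\delta,2^{-i\nu}\delta_0)$. Choose $\epsilon_i$-nets $W_i$ of the sphere and $\delta_i$-nets $\Theta_i$ of $\Theta$, of sizes at most $(C/\epsilon_i)^N$ and $(C/\delta_i)^{N+1}$. Use the same net $\Theta_*$ whenever $\delta_i=\delta$.

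For $\theta'\in\Theta_*$ and unit $w$, let $(\theta_i,w_i)$ be nearest points in $\Theta_i\times W_i$. There are at most $e^{Km_i}$ links between levels $i$ and $i+1$, where $m_i=C(i+\log(1/\delta_0))$. The parameter $\theta_i$ moves only when $\delta_i>\delta$, and then by at most $2\epsilon_i^\nu$. Apply Chernoff's bound with \eqref{inc1}, \eqref{inc2} and $e^{|t|}\le e^t+e^{-t}$. Along a given link, the absolute increments of the $\bar D_k$ sum to at most $CK(\epsilon_i\sqrt{Lm_i}+m_i\one_{\delta_i>\delta})$, except with probability $2e^{-2Km_i}$. Summing over links and levels, with high probability
\begin{equation}\label{chain}
\sum_k|\bar D_k(\theta',w,\pm s)-\bar D_k(\theta_0,w_0,\pm s)|\le Kh
\end{equation}
for all $\theta'\in\Theta_*$, all $w$ and both signs, where
\[
h=C\epsilon\sqrt{L\log(1/\delta_0)}+C\,\one_{\delta<\delta_0}\log^2(1/\delta)\ \ge\ \epsilon\sqrt L.
\]

Suppose that $\sum_k|D_k(\theta,w,0)|\le Kh$, and let $\theta'\in\Theta_*$ be nearest to $\theta$. By \eqref{unif} and \eqref{sand}, all but $\eta K$ pools satisfy
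\[
D_k(\theta',w,-s)\le D_k(\theta,w,0)\le D_k(\theta',w,s).
\]
Let $\mu$ be $\E D_1(\theta_0,w_0,0)-\E D_1(\theta',w,0)\in[-4L,4L]$, rounded to a multiple of $h$. By \eqref{chain}, \eqref{slip} and Markov's inequality, at least $(1-4\eta)K$ pools satisfy the event in \eqref{sb} at $(\theta_0,w_0)$, with $H=3h/\eta+CLs$. For a fixed triple $(\theta_0,w_0,\mu)$, the pools do so independently, each with probability at most
\[
\pi_0=C\big(h/\sqrt L+\delta\sqrt{L\log L}\big)+(L+1)\varepsilon_L.
\]
The number of values of $\mu$ does not depend on $N$. A union bound over the triples and the sets of pools shows that $A(\Phi)\ge\epsilon\sqrt{KL}/2$ with high probability, provided that
\begin{equation}\label{cond}
C\pi_0^{(1-4\eta)\alpha}\le\epsilon\delta_0.
\end{equation}

\paragraph{Choice of parameters.} For any $\alpha>2$, take $\epsilon=c_0L^{-e_0}$ with $e_0=\frac1{2(\alpha-2)}+\vartheta$, and $\delta_0=\delta=\epsilon/\sqrt L$. Then $\pi_0\le C\epsilon\sqrt{\log(L/\epsilon)}$, provided $L\ge L_0$ in the rectified case. Choose $\eta$ with $((1-4\eta)\alpha-2)e_0>1/2$. Then \eqref{cond} holds for small $c_0$. Since $\frac12-e_0=-\beta-\vartheta$, this is the lower bound of Proposition \ref{l1}(ii).

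For $\alpha>3$, choose $\eta$ and $\nu>2$ with $(1-4\eta)\alpha>1+\nu$. Take a small constant $\epsilon$, $\delta_0=\epsilon^\nu$ and $\delta=L^{-2}$. For $L\ge L_0$ we have $\pi_0\le C\epsilon\sqrt{\log(1/\epsilon)}$, and \eqref{cond} holds. This is the lower bound of Proposition \ref{l1}(i). For $P_1$ with $L<L_0$ it follows from the first choice.

Together with the previous subsection, this also proves Proposition \ref{rect}. For its last assertion at $\alpha=3$, note that adding pools preserves injectivity. $\square$

\subsection{A second moment criterion}

We now look for pairs of signals with close outputs. The lemma of this subsection adapts the comparison in \cite[Section 3]{Li} to real pools.

Let $(a,b)$ be a standard Gaussian $L\times2$ matrix. A set $E\subset\R^{L\times2}$ is \emph{symmetric} if it is invariant under permutations of the rows, under a sign change of any row, and under $b\mapsto-b$. For a $2\times2$ matrix $\Gamma$ with operator norm $\|\Gamma\|<1$, let $(a',b')$ be a second standard Gaussian matrix, such that the quadruples $(a_j,b_j,a_j',b_j')$ are independent Gaussian vectors with $\E(a_j,b_j)^T(a_j',b_j')=\Gamma$. We identify $E$ with the event $(a,b)\in E$, write $E'$ for $(a',b')\in E$, and put
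\[
\Psi(\Gamma)=\frac{\PP(E\cap E')}{\PP(E)^2},\qquad\Delta(\Gamma)=\det(I-\Gamma^T\Gamma)^{1/2}.
\]
Given $\alpha\ge2$ and $\rho,\gamma\in(0,1)$, consider the conditions
\begin{align}
\Psi(\rho I)&\le1+\rho^2/(10\alpha),\label{H1}\\
\Psi(\Gamma)^\alpha\Delta(\Gamma)&\le1-\gamma\quad\text{for all positive semidefinite $\Gamma$ with }\rho\le\|\Gamma\|<1.\label{H2}
\end{align}
Let $V=(u,w)$ be a uniformly random orthonormal pair in $\R^N$. For a function $f$ on $\R^{L\times2}$ put $Z_f(G)=\E_V\prod_kf(G_kV)$.

\begin{lemma}\label{second}
Fix $L,\alpha,\rho,\gamma$ and let $N\le K\le\alpha N$. Let $E=E_N$ be symmetric sets satisfying \eqref{H1}, \eqref{H2} and $\PP(E)\ge N^{-O(1)}$, and let $f=\one_E/\PP(E)$. Then $\E Z_f^2=O(1)$. Moreover $\PP(\mathcal A)-\E Z_f\one_{\mathcal A}\to0$ for any events $\mathcal A$ that depend only on the range of $G$.
\end{lemma}

\noindent\emph{Proof.} Write $f_m$ for the component of $f$ of Hermite degree $m$. Mehler's formula reads
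\[
\langle f,f'\rangle_\Gamma:=\E f(a,b)f'(a',b')=\sum_m\langle f_m,(I_L\otimes\Gamma)^{\otimes m}f_m'\rangle.
\]
By symmetry, the entries of $(a,b)$ given $E$ are centred and uncorrelated, with variances $1+c_1$ in $a$ and $1+c_2$ in $b$. Thus $f_1=0$, and $\|f_2\|^2=\frac L2(c_1^2+c_2^2)\le1/(10\alpha)$ by \eqref{H1}. Let $g$ be the density, relative to the standard Gaussian law, of the centred Gaussian law with this covariance. Then $g_m=f_m$ for $m\le2$, and
\[
\E g^2=\big[(1-c_1^2)(1-c_2^2)\big]^{-L/2}\le1+1/(5\alpha).
\]
Hence $\langle g,g\rangle_\Gamma\le1+\|\Gamma\|^2/(5\alpha)$. Since $\Delta\le e^{-\|\Gamma\|^2/2}$, the function $\langle g,g\rangle_\Gamma$ also satisfies \eqref{H2}, after decreasing $\gamma$.

For two independent pairs, $\Gamma=V^TV'$ has density $c_N\Delta^{N-5}$ on $\{\|\Gamma\|<1\}$, with $c_N=O(N^2)$. So for $\phi,\phi'\in\{f,g\}$,
\[
\E Z_\phi Z_{\phi'}=c_N\int\langle\phi,\phi'\rangle_\Gamma^K\,\Delta^{N-5}\,d\Gamma.
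\]
The singular value decomposition and Cauchy--Schwarz give
\[
\langle\phi,\phi'\rangle_\Gamma^2\le\langle\phi,\phi\rangle_{(\Gamma\Gamma^T)^{1/2}}\,\langle\phi',\phi'\rangle_{(\Gamma^T\Gamma)^{1/2}}.
\]
Both factors lie between $1$ and $N^{O(1)}$. By \eqref{H2} and $K\le\alpha(N-5)+5\alpha$, the region $\|\Gamma\|\ge\rho$ contributes at most $N^{O(1)}(1-\gamma)^{N-5}$.

On $\|\Gamma\|\le\rho$, all the kernels $\langle\phi,\phi'\rangle_\Gamma$ lie between $0$ and $1+\|\Gamma\|^2/(5\alpha)$, and they differ from each other by $O(\|\Gamma\|^3)$. Both facts follow from $\sum_{m\ge2}\rho^m\|\phi_m\|^2\le\rho^2/(5\alpha)$. Therefore each integral is $O(1)$, and any two differ by at most
\[
o(1)+O(N^3)\int_{\R^4}\|\Gamma\|^3e^{N\|\Gamma\|^2/5-(N-5)\|\Gamma\|^2/2}\,d\Gamma=o(1).
\]
So $\E(Z_f-Z_g)^2\to0$. Finally, $Z_g$ has mean $1$ and is a function of $G^TG$, which is independent of the range of $G$. Hence $\E Z_g\one_{\mathcal A}=\PP(\mathcal A)$. $\square$

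\medskip
For positive semidefinite $\Gamma$ we shall use the following notation. Given $(a,b)$, the primed rows are independent Gaussian vectors with means $(a_j,b_j)\Gamma$ and covariance $I-\Gamma^2$. We denote the diagonal entries of $I-\Gamma^2$ by $\lambda_a^2$ and $\lambda_b^2$. Then
\[
\Delta\le\lambda_a\lambda_b,\qquad\Delta\le(1-\|\Gamma\|^2)^{1/2}.
\]

\subsection{The correlation estimate for $\ell_\infty$ pools}

Define $t\sim\sqrt{2\log L}$ by $\PP(|a_1|>t)=1/L$. Let $\mathcal I=[t,t+1/t]$ and $0<h\le1/t$. For $i\ne j$ let
\[
B_{ij}=\big\{|a_i|,|b_j|\in\mathcal I,\ \big||a_i|-|b_j|\big|\le h\big\}.
\]
Let $E_{ij}$ be the part of $B_{ij}$ on which the other $2L-2$ entries have modulus below $t$. The disjoint union $E=\bigcup E_{ij}$ is symmetric.

\begin{lemma}\label{Emax}
Let $\alpha\ge2$. There are $\rho,\gamma,C_2,L_0$, depending only on $\alpha$, such that \eqref{H1} and \eqref{H2} hold whenever $L\ge L_0$ and $h^{\alpha-2}\ge C_2t^{-\alpha}$. Also $\PP(E)\asymp ht$.
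\end{lemma}

\noindent\emph{Proof.} The density of $|a_1|$ on $\mathcal I$ has order $t/L$. So $\PP(E_{12})\asymp\PP(B_{12})\asymp ht/L^2$ and $\PP(E)\asymp ht$. By symmetry,
\begin{equation}\label{sum}
\Psi(\Gamma)=\frac{\PP(E'\mid E_{12})}{\PP(E)}\le\frac C{ht}\sum_{i\ne j}\PP(B_{ij}'\mid B_{12}).
\end{equation}
Given $B_{12}$, each primed row of index at least $3$ is standard and independent of the other rows. Thus $\sum_j\PP(|b_j'|\in\mathcal I\mid B_{12})\le3$, and the terms with $i\ge3$ sum to at most $3L\cdot Cht/L$. The same holds for the terms with $j\ge3$.

In the two remaining terms, $a_i'\pm b_j'$ has variance $\lambda^2=\lambda_a^2+\lambda_b^2$ given $(a,b)$. These terms are at most $C\min(1,h/\lambda)$. Hence $\Psi\le C+C/(t\max(h,\lambda))$. Since $\Delta\le\lambda^2$,
\[
\Psi^\alpha\Delta\le C(1-\|\Gamma\|^2)^{1/2}+Ct^{-\alpha}h^{2-\alpha}.
\]
This gives \eqref{H2} with $\gamma=1/2$, if $\rho$ is close to $1$ and $C_2$ is large.

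Now fix this $\rho$ and let $\Gamma=\rho I$. The $2L$ pairs $(a_i,a_i')$, $(b_j,b_j')$ are independent. In each pair, both moduli are below $t$ with probability $1-2/L+o(1/L)$ as $L\to\infty$. For $i\ne i'$ and $j\ne j'$ we thus have
\[
\PP(E_{ij}\cap E_{i'j'}')\le\PP(B_{12})^2\big(1-2/L+o(1/L)\big)^{2L-4}=(1+o(1))\PP(E_{12})^2.
\]
These terms contribute at most $1+o(1)$ to $\Psi(\rho I)$. The others are bounded by the terms of \eqref{sum} with $i=1$ or $j=2$. Since $a_1'$ and $b_2'$ have conditional variance $1-\rho^2$, they contribute at most $C_\rho h/(ht)=o(1)$. All these estimates are uniform in $h$, so \eqref{H1} holds for large $L$. $\square$

\subsection{The correlation estimate for $\ell_1$ pools}

Let $M$ be a large constant, $\tau=M/L<1$ and $0<h\le1$. Put
\[
q_j=\sgn(a_jb_j)\min(|a_j|/\tau,|b_j|),\qquad D=\sum_jq_j=\frac{\|a+\tau b\|_1-\|a-\tau b\|_1}{2\tau}.
\]
Call row $j$ \emph{linear} if $|a_j|>\tau|b_j|$; then $q_j=\pm b_j$, and $a_j\pm\tau b_j$ have the same sign. Call it \emph{crossing} if $|a_j|<\tau$ and $|b_j|>1$; then $q_j=\pm a_j/\tau\in(-1,1)$, and $a_j\pm\tau b_j$ have opposite signs. Let $E$ be the symmetric set on which $|D|\le h$, at least $L/2$ rows are linear, and at least one row is crossing.

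\begin{lemma}\label{El1}
Let $2\le\alpha<3$. There are $M,\rho,\gamma,C_2,L_0$, depending only on $\alpha$, such that \eqref{H1} and \eqref{H2} hold whenever $L\ge L_0$ and $h^{\alpha-2}\ge C_2L^{(\alpha-3)/2}$. Also $\PP(E)\asymp h/\sqrt L$.
\end{lemma}

\noindent\emph{Proof.} In this proof $\Gamma$ is positive semidefinite, and $o(1)$ refers to $L\to\infty$ with $M$ fixed, uniformly in $h$.

\paragraph{Step 1: the probability of $E$.} The $q_j$ are centred, have bounded density, satisfy $|q_j|\le|b_j|$, and tend to $b_j\sgn a_j$ in mean square. By (T2), $\PP(|D|\le h)=(1+o(1))2h/\sqrt{2\pi L}$.

The probability that no row is crossing is at most $e^{-cM}$. Given this event, the $q_j$ are still independent with bounded densities, so by (T1) $|D|\le h$ has conditional probability at most $Ch/\sqrt L$. If fewer than $L/2$ rows are linear, one of the two halves of the index set contains at least $L/4$ rows that are not linear. This has probability at most $C\tau$ by Markov's inequality, and (T1) applies to the other half. Therefore
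\begin{equation}\label{PE}
\PP(E)=\big(1+O(e^{-cM})+o(1)\big)\,2h/\sqrt{2\pi L}.
\end{equation}
By (T1) again, for large $M$ and $L$,
\begin{equation}\label{marg}
\text{given $E$, the law of any $\lfloor 2L/3\rfloor$ rows is at most $C$ times the Gaussian law.}
\end{equation}

\paragraph{Step 2: moderate correlations.} Fix $\rho_1<1$ and let $\Gamma=\left(\begin{smallmatrix}r&t\\t&s\end{smallmatrix}\right)$ with $\|\Gamma\|\le\rho_1$. The vector $(q_j,q_j')$ always coincides with one of sixteen Gaussian vectors, each with variances at least $1$ and correlation at most $\rho_1$ in modulus. So its density is bounded in terms of $\rho_1$. Its variances tend to $1$, and its covariance tends uniformly to
\[
\kappa=\E[b_1b_1'\sgn a_1\sgn a_1']=\omega s+\frac{2t^2}{\pi\sqrt{1-r^2}},\qquad\omega=\frac2\pi\arcsin r.
\]
The formula follows from Gaussian integration by parts in $b_1$ and then in $b_1'$, and $|\kappa|\le\rho_1$ by Mehler's formula. By (T2), applied after a linear change of variables, and by \eqref{PE},
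\begin{equation}\label{clt}
\Psi(\Gamma)\le\big(1+Ce^{-cM}+o(1)\big)(1-\kappa^2)^{-1/2}
\end{equation}
uniformly on $\|\Gamma\|\le\rho_1$. Here $C$ and $c$ are absolute. We claim that
\begin{equation}\label{cube}
(1-\kappa^2)^3\ge\Delta^2.
\end{equation}
Put $\theta=t^2/((1-r)(1-s))\in[0,1)$, $v=\sqrt{\omega s}$ and $e=\kappa-v^2$. The product formula for the cosine gives $1-r^2=\cos^2(\pi\omega/2)\le(1-\omega^2)^2$. Hence
\[
\Delta^2=\det(I-\Gamma)\det(I+\Gamma)\le(1-\theta)(1-r^2)(1-s^2)\le(1-\theta)(1-v^4)^3.
\]
Next, $\sqrt{(1-r)/(1+r)}=\tan(\frac\pi4(1-\omega))\le1-\omega$, so
\[
0\le e\le\tfrac2\pi\theta(1-s)(1-\omega)\le\tfrac2\pi\theta(1-v)^2.
\]
Also $t^2\le\min(rs,(1-r)(1-s))\le r(1-r)$, so $e\le\frac2\pi r\sqrt{1-r}<\frac14$. Using $(1-v)(2v^2+\frac14)\le\frac v2+\frac{1-v}4\le\frac12$, we find
\[
\kappa^2-v^4=e(2v^2+e)\le\tfrac\theta\pi(1-v)\le\tfrac\theta3(1-v^4).
\]
Thus $(1-\kappa^2)^3\ge(1-\theta/3)^3(1-v^4)^3\ge(1-\theta)(1-v^4)^3$, which proves \eqref{cube}.

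\paragraph{Step 3: strong correlations.} We show that for all $\|\Gamma\|<1$,
\begin{equation}\label{strong}
\PP(E'\mid E)\le C_M\frac hH,\qquad H=\max\Big(h,\ \sqrt L\lambda_b,\ \min\big(L\lambda_a,\sqrt{L\lambda_a}\big)\Big).
\end{equation}
We treat the three entries of the maximum in turn. The first is trivial.

For the second, condition on $(a,b)$. Let $B$ be the set of linear primed rows, and let $\pi_j>0$ be the conditional probability that $j\in B$. Given also $B$, the $q_j'$ are independent, and for $j\in B$ their densities are at most $1/(\lambda_b\pi_j)$. By (T1) and the inequality between the harmonic and quadratic means, $D'$ has density at most
\[
\frac C{\lambda_b}\Big(\sum_{j\in B}\pi_j^2\Big)^{-1/2}\le\frac C{\lambda_b|B|^{3/2}}\sum_{j\in B}\frac1{\pi_j}.
\]
The last sum has expectation $L$, and $|B|\ge L/2$ on $E'$. Hence $\PP(E'\mid a,b)\le Ch/(\sqrt L\lambda_b)$.

The third entry is at most $\sqrt L$, so we may now assume $\lambda_b\le1/10$. Let $(\mu_j,\mu_j')=(a_j,b_j)\Gamma$. Given $(a,b)$, the law of $q_j'$ restricted to the event that its row is crossing is carried by $(-1,1)$, and has density at most
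\[
m_j=\frac{2\tau}{\lambda_a}\sup_{|z|\le\tau}\varphi\Big(\frac{z-\mu_j}{\lambda_a}\Big).
\]
A union bound over the crossing row gives
\begin{equation}\label{cross}
\PP(E'\mid a,b)\le2h\sum_jm_j\,\PP(|D'-q_j'|\le2\mid a,b).
\end{equation}
Under the Gaussian law, $\E m_j\le C\tau(1+\tau/\lambda_a)$. This is clear if $\lambda_a\ge1/2$, and otherwise it holds because $\mu_j\sim\mathcal N(0,1-\lambda_a^2)$ has bounded density. If $\lambda_a\le\tau$, then \eqref{marg} and \eqref{cross} give $\PP(E'\mid E)\le CM^2h/(L\lambda_a)$, as required.

Suppose $\lambda_a>\tau$. Call row $i$ \emph{good} if $|\mu_i|\le\lambda_a$ and $2\le\mu_i'\le3$. The variance of $\mu_i'$ lies in $[0.99,1]$, and $|\E\mu_i\mu_i'|\le\lambda_a\lambda_b$. So given $\mu_i'\in[2,3]$, the variable $\mu_i$ has mean at most $\lambda_a/3$ in modulus and variance at most $1$. A Gaussian row is therefore good with probability at least $c\lambda_a$.

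For a good row, each of the two events $\{\pm a_i'\ge4\tau,\ 1\le b_i'\le4\}$ has conditional probability at least $\PP(\xi\ge5)-\PP(|\xi|\ge10)>0$, where $\xi$ is standard normal. On these events $\pm q_i'\ge1$. By (T3), the last factor in \eqref{cross} is at most $C(1+S)^{-1/2}$, where $S$ counts the good rows in a fixed set of $\lfloor L/2\rfloor$ indices other than $j$. Under the Gaussian law $S$ is binomial and independent of $m_j$, with $\E(1+S)^{-1/2}\le C/\sqrt{L\lambda_a}$. By \eqref{marg}, $\PP(E'\mid E)\le CMh/\sqrt{L\lambda_a}$. This proves \eqref{strong}.

Thus $\Psi\le C_M\sqrt L/H$, while $\Delta\le\lambda_a\lambda_b\le L^{-3/2}\max(H^2,H^3)$. Separating the cases $H\ge1$ and $H<1$, we obtain
\begin{equation}\label{edge}
\Psi^\alpha\Delta\le C_M\Delta^{1-\alpha/3}+C_ML^{(\alpha-3)/2}h^{2-\alpha}.
\end{equation}

\paragraph{Step 4: choice of constants.} Take $\rho=1/10$. At $\Gamma=\rho I$ we have $\kappa\le\rho^2$, and $(1-\rho^4)^{-1/2}<1+\rho^2/30$. For $\|\Gamma\|\ge\rho$, \eqref{cube} gives
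\[
(1-\kappa^2)^{-\alpha/2}\Delta\le\Delta^{1-\alpha/3}\le(1-\rho^2)^{(3-\alpha)/6}<1.
\]
Neither margin depends on $\rho_1$. Choose $M$ so that both strict inequalities survive the factor $1+Ce^{-cM}$ in \eqref{clt}. Then choose $\rho_1$ and $C_2$ so that \eqref{edge} is at most $1/2$ for $\|\Gamma\|\ge\rho_1$. Finally choose $L_0$ to absorb the term $o(1)$ in \eqref{clt}. $\square$

\subsection{Proof of Propositions \ref{max} and \ref{l1}}
\label{upper}

The lower bounds were proved above. For a fixed orthonormal pair $x,y$, the law of large numbers shows that $|P_p(x)-P_p(y)|^2/K$ tends to $2\,\mathrm{Var}\|G_1x\|_p\le2L$. This gives the upper bound in Proposition \ref{l1}(i), and all the upper bounds when $L<L_0$.

Let $L\ge L_0$. To an orthonormal pair $V=(u,w)$ we attach the signals
\[
(x,y)=(u,w)\ \text{ if }p=\infty,\qquad(x,y)=(u+\tau w,\,u-\tau w)\ \text{ if }p=1,
\]
with $\tau=M/L$. Let $E$ be the set of Lemma \ref{Emax} or Lemma \ref{El1}, respectively. If $G_kV\in E$, then
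\begin{equation}\label{close}
|P_p(x)_k-P_p(y)_k|\le h\,d(x,y),
\end{equation}
and, outside a null set, the switches of $G_kx$ and $G_ky$ are unique and linearly independent.

Take $h=(C_2t^{-\alpha})^{1/(\alpha-2)}$ for $p=\infty$, and $h=C_2^{1/(\alpha-2)}L^{-\beta}$ for $p=1$. For large $L$ these values satisfy $h\le1/t$ and $h\le1$, respectively. Lemma \ref{second} gives $\PP(Z_f>0)\ge1/\E Z_f^2$, which stays bounded away from $0$. On this event
\[
W(G):=\min_V\frac{|P_p(x)-P_p(y)|}{d(x,y)}\le h\sqrt K.
\]
The function $W$ is Lipschitz for the Frobenius norm, with a constant independent of $N$. By Gaussian concentration, $A(P_p)\le W\le2h\sqrt K$ with high probability. $\square$

\subsection{Proof of Proposition \ref{inj}(iii)}

We may take $K=2N-1$. We keep the notation of Section \ref{upper}, with $\alpha=2$ and $h=N^{-10}$. For $\alpha=2$ and $L$ above an absolute constant, Lemmas \ref{Emax} and \ref{El1} allow every small $h$. Injectivity of $P_p$ is unchanged when $G$ is multiplied on the right by an invertible matrix, so almost surely it depends only on the range of $G$. By Lemma \ref{second}, it suffices to find a collision with high probability under the law $\mathbb Q=Z_f\,\PP$.

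Under $\mathbb Q$, one first draws $V$, and then draws the pools independently, each conditioned on $G_kV\in E$. Fix $V$. Let $n_k,n_k'$ be the switches at $x,y$, and let $J$ be as in \eqref{J}. Suppose that, for each linearly independent pair $(n_k,n_k')$, we are given a linear form $\ell$ in $G_k$ such that the Gaussian vector $(\ell,\langle J_k,(x,y)\rangle)$ has covariance determinant at least $c_L$. Summing over the pairs of switches, and using \eqref{close} and $\PP(E)\ge c_Lh$, we get
\begin{equation}\label{anti}
\mathbb Q(|\ell|\le N^{-2})\le C_LN^{-2}.
\end{equation}
We apply this twice.

First take $\ell=\langle n_k-m,G_kx\rangle$ with $m\in\cS\setminus\{n_k\}$, or the analogous form at $y$. The law of $(G_kx,G_ky)$ is nondegenerate and does not depend on $N$, and $\ell$ is not proportional to $\langle n_k,G_kx\rangle-\langle n_k',G_ky\rangle$. So \eqref{anti} applies. With high probability, every switch therefore beats its competitors by at least $N^{-2}$.

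Next take $\ell=\langle J_k,e\rangle$, where $e$ is a unit vector in the hyperplane $\mathcal H=(x,y)^\perp$ of $\R^{2N}$. For fixed linearly independent switches, the covariance of $J_k$ is at least $c_LI$, so \eqref{anti} applies again. Since $\dim\mathcal H=K$, we can condition on the other pools and choose $e$ orthogonal to their rows. With high probability, each row of the square matrix $J|_{\mathcal H}$ is then at distance at least $N^{-2}$ from the span of the others. Consequently $\|(J|_{\mathcal H})^{-1}\|\le\sqrt KN^2$.

Since $|J(x,y)|\le2h\sqrt K$, there is $(\tilde x,\tilde y)\in\ker J$ within distance $2hKN^2\le4N^{-7}$ of $(x,y)$. Also $\max_k\|G_k\|\le N$ with high probability, because $\PP(\|G_k\|>N)\le e^{-cN^2}$ for large $N$ and $\PP(E)\ge c_Lh$. The vectors $G_kx$ and $G_ky$ thus move by at most $4N^{-6}$, and no switch changes. Hence $P_p(\tilde x)-P_p(\tilde y)=J(\tilde x,\tilde y)=0$, while $d(\tilde x,\tilde y)=d(x,y)-o(1)>0$. $\square$

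\end{document}
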